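# Branch-Free Polynomial Loops with Right-Fold Specifications Are Matrix Products with a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop consumes an array from the left, whereas a structurally recursive specification combines its elements from the right. *Loop summaries* can bridge the two, but their completeness theorem does not say what the bridge looks like. We answer this question for programs over a field of characteristic zero whose steps are polynomial maps, without branching on data and without division. A function is computed both by such a left fold and by such a right fold if and only if it has the form $\alpha\,M(a_1)\cdots M(a_n)\,\tau(n)$. Here $M$ is one fixed matrix of polynomials, and the *clock* $\tau$ is a polynomial recurrence that never reads the array. Consequently, every such loop that computes its specification has a contract built from polynomial equations, a linearly updated ghost vector, and a clock. Over the rationals this contract can be synthesized, and it also yields a divide-and-conquer implementation. The classification fails if each fold may contain one conditional.

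## 1 Introduction

A loop contract consists of an invariant, which is propagated forwards, and a summary, which is propagated backwards from the loop exit [9, 17]. Ernst [6] proves that contracts are complete. He also observes that summaries are useful when the loop is a left fold and its specification is a right fold, and he proposes to synthesize them from postconditions.

The completeness proof is no guide to synthesis, because its witness is the semantics of the loop itself. A usable summary has to explain *why* two computations that run in opposite directions agree.

Program calculation has a similar gap. The third homomorphism theorem [7] states that a function which is both a left and a right fold can be computed by divide and conquer. Its proof defines the combining operator by choosing preimages, which does not tell us what kind of operator to look for.

One reason for such agreement is familiar: a product of matrices can be evaluated from either end. A second reason is that a quantity may depend on the length alone. We show that for branch-free polynomial programs there is no third reason.

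**Contribution and Outline:** Throughout, both folds make one pass with a polynomial step function over a field of characteristic zero. They do not branch on data or divide, and the postcondition says that their results are equal. Each may have its own auxiliary variables, and the degrees are arbitrary.

- We classify the functions that are computed in both directions (Theorem 1 in Sec. 4). They are exactly the matrix products with a clock. This is a third homomorphism theorem with an explicit operator, namely matrix multiplication.
- We derive a *syntactic* completeness theorem for loop contracts (Theorem 2 in Sec. 5). The contracts use polynomial equations, a ghost vector, and a clock. They need no lemma about the specification beyond its defining equations.
- Over the rationals, we obtain an algorithm that returns either such a contract or a counterexample (Corollary 2). We give no bound on its running time.
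- We show that the clock is needed, that one direction does not suffice, and that one conditional per fold breaks the classification (Sec. 6).

The main point is that linearity is a conclusion. Neither program is assumed to be linear in its state, and we do not assume that their results have bounded degree.

## 2 Motivation and Overview

The following loop evaluates a sequence of digits by Horner's scheme.

```
x = 0;
for (i = 0; i < n; i++)  x = 10*x + a[i];
assert x == val(a[0..n]);
```

**Specification.** The function $\mathit{val}$ is defined by structural recursion, together with an auxiliary function:

$$
\begin{aligned}
\mathit{val}(\varepsilon)&=0, & \mathit{val}(a\,w)&=a\cdot \mathit{pow}(w)+\mathit{val}(w),\\
\mathit{pow}(\varepsilon)&=1, & \mathit{pow}(a\,w)&=10\cdot \mathit{pow}(w).
\end{aligned}
$$

The obvious invariant is $x=\mathit{val}(a[0..i])$. Its proof needs a lemma that unfolds $\mathit{val}$ at the wrong end. The lemma can be avoided by observing that both programs evaluate a product of the matrices

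$$
M(a)=\begin{pmatrix}10&0\\ a&1\end{pmatrix}.
$$

Going forwards, the row vector $(x,1)$ is multiplied by $M(a[i])$ in each iteration. Going backwards, the product over the remaining suffix $w$ is $\left(\begin{smallmatrix}\mathit{pow}(w)&0\\ \mathit{val}(w)&1\end{smallmatrix}\right)$. These two facts give an invariant and a summary.

Matrices alone are not always enough. A running mean with cleared denominators performs the update

$$(k,g,s)\leftarrow(k+1,\ (k+1)g,\ ks+ga),$$

starting from $(0,1,0)$. For $n\ge1$ its result is $s=(n-1)!\,(a_1+\dots+a_n)$, so it can be run in either direction. The factorial is not a matrix product, but it does not depend on the array. Such quantities are supplied by the clock.

**Proofs.** In general there is no matrix to be read off the program text. We construct one in three steps.

1. Since the function is computed in both directions, any stretch of the array influences the result through boundedly many parameters. It follows that the influence of any letter away from the ends can be imitated by a short window of other letters.
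2. Near either end of the array, one of the two folds bounds the degree of the result. The window carries this bound to all positions.
3. With bounded degree, imitation becomes a linear rewrite rule. It turns any array into a combination of arrays that are periodic except near their ends. The coefficients form a matrix product, and the results on the periodic arrays form the clock.

## 3 Preliminaries

Let $K$ be a field of characteristic zero. Array elements, called *letters*, range over $A=K^m$, and arrays are words in $A^*$. Programs over the integers are covered by $K=\mathbb Q$, since polynomials that agree on all integers are equal. Scalar parameters that both programs share can be treated as transcendental constants of $K$.

**Definition 1 (Polynomial Folds).** A *left fold* consists of polynomial maps $p\colon K^d\times A\to K^d$ and $F\colon K^d\to K$ and a state $x_0\in K^d$. A *right fold* consists of polynomial maps $q\colon A\times K^{d'}\to K^{d'}$ and $G\colon K^{d'}\to K$ and a state $y_0\in K^{d'}$. Let $p_\varepsilon$ and $q_\varepsilon$ be identity maps, and put

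$$
p_{wa}(x)=p(p_w(x),a),\qquad q_{aw}(y)=q(a,q_w(y)).
$$

The two folds compute $w\mapsto F(p_w(x_0))$ and $w\mapsto G(q_w(y_0))$, respectively.

On words of a fixed length, a fold computes a polynomial. We may therefore apply it to *symbolic* letters, each consisting of $m$ fresh indeterminates. The degree in a set of letters means the total degree in their indeterminates.

**Definition 2 (Clocks and Matrix Forms).** A *clock* is a sequence of column vectors $\tau(n)=H(z(n))$, where $z(0)=z_0$, $z(n+1)=c(z(n))$, and $c$ and $H$ are polynomial maps. A *matrix form* of $f\colon A^*\to K$ consists of a row vector $\alpha$, a square matrix $M(a)$ of polynomials, and a clock $\tau$, such that for all words

$$
f(a_1\cdots a_n)=\alpha\,M(a_1)\cdots M(a_n)\,\tau(n).
$$

We write $M(w)$ for the product of the matrices along $w$.

Clocks are the polynomial recursive sequences of [3]. We use two standard facts.

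- *Hilbert's basis theorem.* Every submodule of $K[x_1,\dots,x_d]^k$ is generated by finitely many members of any given generating set.
- *The Jacobian criterion* (see e.g. [1]). Let $L$ be a field of characteristic zero. For any family of polynomials in $L[t_1,\dots,t_k]$, the transcendence degree over $L$ of the field they generate equals the rank of their gradients over $L(t_1,\dots,t_k)$.

## 4 Functions Computed in Both Directions

**Theorem 1 (Classification).** *A function $f\colon A^*\to K$ is computed both by a polynomial left fold and by a polynomial right fold if and only if it has a matrix form.*

One direction is immediate. Given a matrix form, a left fold maintains $\alpha M(w)$ and $z(|w|)$, and a right fold maintains $M(w)$ and $z(|w|)$.

For the rest of this section, let $f$ be computed by both folds of Definition 1.

**Lemma 1 (Degree at the Ends).** *For every $k$ there is a number $D_k\ge1$ such that, on words of any length, $f$ has degree at most $D_k$ in its first $k$ letters and degree at most $D_k$ in its last $k$ letters.*

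*Proof.* For a symbolic word $u$ of length $k$ we have $f(uv)=G(q_u(y))$, where $y=q_v(y_0)$ does not involve $u$. The expression $G(q_u(y))$ is one fixed polynomial in $u$ and $y$. The left fold gives the bound at the other end in the same way. Only finitely many lengths are below $k$. ∎

**Definition 3 (Views).** Let $w$ be a symbolic word of length $n$. Its *views* are the polynomials

$$
\mathcal F_n=\{\,f(u\,w\,v)\mid u,v\in A^*\,\}\subseteq K[w].
$$

The contexts $u$ and $v$ are concrete words of *all* lengths. Gradients of views are taken with respect to the indeterminates of $w$.

**Lemma 2 (Finitely Many Contexts).** *There are finite sets $U,V\subseteq A^*$, independent of $n$, such that the gradient of any view $f(uwv)$ is a $K[w]$-linear combination*

*(a) of the gradients of $f(uwv')$ for $v'\in V$, and also*

*(b) of the gradients of $f(u'wv)$ for $u'\in U$.*

*Hence the gradients of all views have rank at most $|U|\cdot|V|$.*

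*Proof.* The gradients of the polynomials $F\circ p_v$, for $v\in A^*$, generate a submodule of $K[x]^d$. Choose a finite set $V$ such that those with $v\in V$ already generate it. Substituting $x=p_{uw}(x_0)$ and applying the chain rule gives (a). Claim (b) follows in the same way from the polynomials $G\circ q_u$. Applying (a) and then (b) gives the rank bound. ∎

The next lemma makes precise how a window imitates other letters. Even when all views and the two ends of a word are known, the letters outside the window satisfy no polynomial equation.

**Lemma 3 (Window).** *There is $h\ge1$ with the following property. Divide a symbolic word of length $n\ge3h$ into*

- *its margins, which are the first $h$ and the last $h$ letters,*
- *a window $\eta$ of $h$ consecutive letters anywhere between the margins, and*
- *the remaining letters $\xi$.*

*Let $L$ be the field generated over $K$ by the margins. Then the indeterminates of $\xi$ are algebraically independent over $L(\mathcal F_n)$.*

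*Proof.* Let $J_n$ be the Jacobian matrix of the views, over $K(w)$. It has a row for each context $(u,v)$ and a column for each indeterminate of $w$. For $n=i+\ell+j$, let $\rho(i,\ell,j)$ be the rank of the columns that belong to the letters at positions $i+1,\dots,i+\ell$. By Lemma 2, $\rho(i,\ell,j)\le|U|\cdot|V|$.

*The rank does not increase with $i$ or $j$.* Consider a linear dependency among columns of $J_n$, with coefficients in $K(w)$. Prepend a symbolic letter $b$, and form the same combination of partial derivatives of $f(u\,b\,w\,v)$. The result is a polynomial in $b$ over $K(w)$. It vanishes at every $b^\circ\in A$, because $(ub^\circ,v)$ is a row of $J_n$. Since $K$ is infinite, it is zero. So the dependency also holds among the corresponding columns of $J_{n+1}$, and

$$\rho(i+1,\ell,j)\le\rho(i,\ell,j).$$

The argument for $j$ is symmetric. Thus for each $\ell$ there are $k_\ell$ and $\rho_\ell$ such that $\rho(i,\ell,j)=\rho_\ell$ whenever $i,j\ge k_\ell$.

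*The choice of $h$.* Adding columns cannot lower the rank, so $\rho(i,\ell,j+1)\le\rho(i,\ell+1,j)$. Hence $\rho_\ell\le\rho_{\ell+1}$. The sequence is bounded, so there is $\ell\ge1$ with $\rho_\ell=\rho_{\ell+1}$. Put

$$h=\max(\ell,k_\ell,k_{\ell+1}).$$

*Sliding the window.* Take $\ell+1$ consecutive positions between the margins. The columns of all these positions, of the first $\ell$, and of the last $\ell$ have the same rank. They therefore span the same space. By sliding, every interval of $\ell$ positions between the margins spans the same space, and this space contains all columns between the margins. The window contains such an interval. So the columns of $\eta$ have the same rank $s$ as the columns of $\xi$ and $\eta$ together.

*Independence.* Choose views $\varphi_1,\dots,\varphi_s$ whose gradients with respect to $\eta$ are linearly independent. By the Jacobian criterion they are algebraically independent over $L(\xi)$. Hence $\varphi_1,\dots,\varphi_s$ and $\xi$ are jointly independent over $L$.

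By the Jacobian criterion again, $L(\mathcal F_n)$ has transcendence degree $s$ over $L$. It is therefore algebraic over $L(\varphi_1,\dots,\varphi_s)$. Algebraic independence is preserved under an algebraic extension of the base field, which proves the claim. ∎

We fix this $h$. The following proof uses both bounds of Lemma 1. The bound at the front yields an equation of small degree for the result. The bound at the back controls the coefficients of that equation.

**Lemma 4 (Degree Everywhere).** *There is a number $D$ such that, on words of any length, $f$ has degree at most $D$ in each letter.*

*Proof.* By Lemma 1 we need only consider a letter $a_j$ with $j>2h$ that is followed by at least $h$ letters. Let $w=a_1\cdots a_{j+h}$ be symbolic. Since $K$ is infinite, it suffices to bound the degree in $a_j$ of

$$\varphi=f(wv),$$

uniformly in $j$ and $v\in A^*$. We may assume $\varphi\ne0$. We apply Lemma 3 to $w$ with

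$$\eta=a_{h+1}\cdots a_{2h},\qquad \xi=a_{2h+1}\cdots a_j.$$

Let $\psi$ be a maximal tuple among the views $f(wv')$, $v'\in V$, that is algebraically independent over $L$. By Lemma 2(a) and the Jacobian criterion, $\varphi$ is algebraic over $L(\psi)$. By Lemma 3, the tuple $(\psi,\xi)$ is algebraically independent over $L$. Extend it by a tuple $\eta'$ of indeterminates from $\eta$ to a transcendence basis of $L(\xi,\eta)$ over $L$. Then $\psi$ and $\eta'$ together have $\mu=mh$ entries.

Regard $\psi,\eta',\varphi$ as $\mu+1$ polynomials in the $\mu$ indeterminates of $\eta$, over the field $L(\xi)$. Their degrees are at most $\delta=D_{2h}$. Choose $t$, depending only on $\mu$ and $\delta$, with

$$
\binom{t+\mu+1}{\mu+1}>\binom{\delta t+\mu}{\mu}.
$$

This is possible because the left side has higher degree in $t$. The left side counts the monomials of degree at most $t$ in $\psi,\eta',\varphi$. The right side is the dimension of a space that contains them all. So $\psi,\eta',\varphi$ satisfy a nonzero polynomial relation of degree at most $t$. After clearing denominators, its coefficients lie in $L[\xi]$.

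Expand this relation by monomials in $(\xi,\eta')$. These indeterminates are algebraically independent over $L(\psi,\varphi)$, because $\varphi$ is algebraic over $L(\psi)$. Hence the coefficient of each monomial is itself a relation between $\psi$ and $\varphi$. At least one of these is nontrivial, so

$$
P_k(\psi)\,\varphi^k+\dots+P_1(\psi)\,\varphi+P_0(\psi)=0,
\tag{1}
$$

where the $P_i$ are polynomials over $L$ of degree at most $t$ and $P_k\neq0$. As $\psi$ is algebraically independent, $P_k(\psi)\ne0$ and $k\ge1$.

Let $\lambda$ be the maximal length of a word in $V$, or $0$ if $V$ is empty. For $v'\in V$, the letter $a_j$ is among the last $h+1+\lambda$ letters of $wv'$. So each entry of $\psi$ has degree at most $\delta'=D_{h+1+\lambda}$ in $a_j$. The field $L$ does not involve $a_j$, and therefore each $P_i(\psi)$ has degree at most $t\delta'$ in $a_j$. Comparing degrees in $a_j$ in (1) gives

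$$k\deg\varphi\le t\delta'+(k-1)\deg\varphi.$$

Thus $\deg\varphi\le t\delta'$, independently of $j$ and $v$. ∎

For words of equal length, we write $w\equiv\sum_i\lambda_iw_i$ if

$$f(uwv)=\sum_i\lambda_i f(uw_iv)\qquad\text{for all }u,v\in A^*.$$

Such an identity can be applied to a factor of any longer word.

Let $\Sigma=\{0,\dots,D\}^m\subseteq A$, and let $\chi_g$, for $g\in\Sigma$, be the Lagrange polynomials of this grid. By Lemma 4, every letter $a\in A$ satisfies

$$
a\equiv\sum_{g\in\Sigma}\chi_g(a)\,g.
\tag{2}
$$

**Lemma 5 (Rewrite Rules).** *There are words $e_1,e_2\in A^h$ such that*

*(i) every $w\in A^{4h}$ is equivalent to a linear combination of words $u\,e_1\,v$ with $u\in\Sigma^h$ and $v\in\Sigma^{2h}$, and*

*(ii) for $\sigma\in\{1,2\}$ and $w\in A^{3h}$, the word $e_\sigma w$ is equivalent to a linear combination of words $e_\sigma\,e_{3-\sigma}\,v$ with $v\in\Sigma^{2h}$.*

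*Proof.* Let $B$ be the $K$-linear span of $\mathcal F_{4h}$. By Lemma 4 it has a finite basis $\varphi_1,\dots,\varphi_k$. Each word of length $4h$ defines an evaluation functional on $B$. Linear identities between these functionals are exactly identities under $\equiv$. We use that a functional on $B$ lies in the span of a family of functionals if it vanishes on their common kernel.

Split the symbolic word into blocks $b_1b_2b_3b_4$ of length $h$. By Lemma 3 with window $b_3$, the block $b_2$ is algebraically independent over $K(b_1,b_4,\varphi_1,\dots,\varphi_k)$. Expanding by monomials $b_2^\nu$, we obtain for all polynomials $\gamma_{i,\nu}\in K[b_1]$

$$
\sum_i\Big(\sum_\nu\gamma_{i,\nu}\,b_2^\nu\Big)\varphi_i=0
\quad\Longrightarrow\quad
\sum_i\gamma_{i,\nu}\,\varphi_i=0\ \text{ for every }\nu.
\tag{3}
$$

*Claim (i).* Taking constant $\gamma_{i,\nu}$ in (3) shows that the $\varphi_i$ are linearly independent over $K(b_2)$. So their matrix of coefficients, with respect to the monomials in $b_1,b_3,b_4$, has a nonzero $k\times k$ minor $\Delta_1(b_2)$.

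Suppose that $\Delta_1(e)\ne0$. Then the only $\varphi\in B$ with $\varphi(\cdot,e,\cdot,\cdot)=0$ is zero. Hence the evaluations at the words $u\,e\,v$ span all functionals on $B$. By (2), we can restrict $u$ and $v$ to words over $\Sigma$.

*Claim (ii).* By (3), every linear relation among the $\varphi_i$ over $K(b_1,b_2)$ is a combination of relations over $K(b_1)$. So the family has the same rank $s$ over both fields. Let $\Delta_2(b_1,b_2)$ be a nonzero $s\times s$ minor of its matrix of coefficients with respect to the monomials in $b_3,b_4$. If $s=0$, take $\Delta_2=1$.

Suppose that $\Delta_2(e,e')\neq0$. Then the linear map $\varphi\mapsto\varphi(e,e',\cdot,\cdot)$ on $B$ has rank at least $s$. It factors through $\varphi\mapsto\varphi(e,\cdot,\cdot,\cdot)$. The latter map has rank at most $s$, because substituting $e$ for $b_1$ cannot increase the rank. The two maps therefore have the same kernel. Hence evaluation at any word $ew$ is a combination of evaluations at words $e\,e'v$. Again (2) lets us take $v$ over $\Sigma$.

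Finally, since $K$ is infinite, we can choose $e_1$ and $e_2$ with

$$\Delta_1(e_1)\,\Delta_2(e_1,e_2)\,\Delta_2(e_2,e_1)\ne0.\qquad∎$$

The coefficients in these rules do not depend on the context. Applying the rules from left to right is therefore a computation with a fixed set of matrices.

*Proof of Theorem 1.* It remains to construct a matrix form of $f$. Let $E_j=e_1e_2e_1\cdots$ be the alternating word with $j$ blocks, and put

$$j(n)=\max(0,\lfloor n/h\rfloor-3).$$

*The matrices.* We define a weighted automaton over $\Sigma$. Its states are

- the words $s\in\Sigma^*$ with $|s|<4h$, and
- the triples $(u,\sigma,v)$ with $u\in\Sigma^h$, $\sigma\in\{1,2\}$, $v\in\Sigma^*$, and $2h\le|v|<3h$.

The initial vector $\alpha$ is the unit vector of the state $\varepsilon$. A letter $g\in\Sigma$ has the following transitions, whose weights form a matrix $M_g$.

1. If $|sg|<4h$, then $s$ moves to $sg$ with weight $1$.
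2. If $|sg|=4h$, then $s$ moves to the states $(u,1,v)$. The weights are the coefficients given by Lemma 5(i) for $sg$.
3. If $|vg|<3h$, then $(u,\sigma,v)$ moves to $(u,\sigma,vg)$ with weight $1$.
4. If $|vg|=3h$, then $(u,\sigma,v)$ moves to the states $(u,3-\sigma,v')$. The weights are the coefficients given by Lemma 5(ii) for $e_\sigma vg$.

At time $n$, each state denotes a word:

$$\langle s\rangle_n=s,\qquad\langle u,\sigma,v\rangle_n=u\,E_{j(n)}\,v.$$

After $n<4h$ letters, only the word read so far has nonzero weight. After $n\ge4h$ letters, every state of nonzero weight is a triple in which $|v|=2h+(n\bmod h)$ and $e_\sigma$ is the last block of $E_{j(n)}$. In both cases the denoted words have length $n$.

Transitions 1 and 3 append the new letter to the denoted word. Transitions 2 and 4 append it and then apply Lemma 5 to a suffix. By induction on $n$, and summing over the states $\theta$ of nonzero weight,

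$$
g_1\cdots g_n\ \equiv\ \sum_\theta\big(\alpha M_{g_1}\cdots M_{g_n}\big)_\theta\ \langle\theta\rangle_n .
$$

Define

$$\tau_\theta(n)=f(\langle\theta\rangle_n),\qquad M(a)=\sum_{g\in\Sigma}\chi_g(a)M_g.$$

The empty context gives $f(w)=\alpha M(w)\tau(|w|)$ for all $w\in\Sigma^*$. By (2), the equation extends to all $w\in A^*$.

*The clock.* For each $u\in\Sigma^h$, the clock stores the loop state $x^u=p_{uE_{j(n)}}(x_0)$. It also has a finite counter, which records $n$ while $n<4h$ and records $n\bmod 2h$ afterwards. The counter determines whether the next step leaves all $x^u$ unchanged, applies $p_{e_1}$ to them, or applies $p_{e_2}$.

Encode the counter as a unit vector. Then the update is polynomial: it is the sum of the possible updates, each multiplied by the corresponding counter entry. The outputs are the constants $\tau_s=f(s)$ and the polynomials $\tau_{(u,\sigma,v)}=F(p_v(x^u))$. Hence $\tau$ is a clock. ∎

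The proof identifies all the nonlinearity that is needed. It consists of running the original loop on finitely many fixed, eventually periodic inputs.

**Corollary 1 (Divide and Conquer).** *Let $f$ be computed by a polynomial left fold and by a polynomial right fold. Then $f$ factors through the list homomorphism $w\mapsto(|w|,M(w))$, whose operator is*

$$(n,N)\odot(n',N')=(n+n',\,NN').$$

*On arrays of length $n$, it has arithmetic circuits over $K$ of size $O(n)$ and depth $O(\log n)$.*

*Proof.* Multiply the matrices along a balanced tree, and use the entries of $\tau(n)$ as constants. ∎

The vector $\tau(n)$ may have to be computed sequentially, but it is shared by all arrays of length $n$.

## 5 Complete Loop Contracts

We now return to verification. Let $\mathit{spec}(w)=q_w(y_0)$, and consider the following loop with a ghost row vector `r`.

```
x = x0;  r = alpha;
for (i = 0; i < n; i++) { x = p(x, a[i]);  r = r * M(a[i]); }
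assert F(x) == G(spec(a[0..n]));
```

As in [6], a *summary* relates a state at the loop head to the state at the exit, whose variables are primed. It must hold when no iteration remains, and it must be preserved when an iteration is added in front.

**Definition 4 (Matrix Contract).** A *matrix contract* consists of $\alpha,M,z_0,c,H$ as in Definition 2 and two finite conjunctions $I$ and $R$ of polynomial equations, such that

$$
\begin{aligned}
&I(x_0,\alpha,z_0) &&\text{(I1)}\\
I(x,r,z)\implies{}&I\big(p(x,a),\,rM(a),\,c(z)\big) &&\text{(I2)}\\
I(x,r,z)\implies{}&F(x)=r\,H(z) &&\text{(I3)}\\[4pt]
&R(y_0,\mathrm{Id},z_0) &&\text{(R1)}\\
R(y,N,z)\implies{}&R\big(q(a,y),\,M(a)N,\,c(z)\big) &&\text{(R2)}\\
R(y,N,z)\implies{}&G(y)=\alpha\,N\,H(z) &&\text{(R3)}
\end{aligned}
$$

Each implication must hold by ideal membership: the polynomials of its conclusion lie in the ideal generated by those of its premise.

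Besides the bounds $0\le i\le n$, the loop is annotated as follows:

$$
\begin{aligned}
\textbf{invariant}\quad & I\big(x,r,z(i)\big)\\
\textbf{summary}\quad & \exists N.\ R\big(\mathit{spec}(a[i..n]),\,N,\,z(n-i)\big)\ \wedge\ r'=rN.
\end{aligned}
$$

The specification appears only on the remaining suffix, where its definition unfolds in the right direction. The clock is a function of a natural number, so it can be used on both sides.

**Theorem 2 (Soundness and Completeness).** *A polynomial left fold and a polynomial right fold compute the same function if and only if they have a matrix contract.*

*Proof.* Suppose that a contract is given. The invariant is inductive by (I1) and (I2). At the exit, the summary holds with $N=\mathrm{Id}$ by (R1). If it holds at $i+1$ with witness $N$, then it holds at $i$ with witness $M(a[i])N$. This step uses (R2), one unfolding each of $\mathit{spec}$ and $z$, and associativity of matrix multiplication. The invariant at the exit and the summary at the entry now give

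$$
F(x')=r'H(z(n))=\alpha N H(z(n))=G(\mathit{spec}(a[0..n]))
$$

by (I3) and (R3).

Conversely, suppose that the two folds agree, and take a matrix form from Theorem 1. Let $\mathfrak I$ be the ideal of all polynomials that vanish on the points

$$\big(p_w(x_0),\ \alpha M(w),\ z(|w|)\big),\qquad w\in A^*.$$

Let $I$ equate a finite set of generators of $\mathfrak I$ to zero. Then (I1) holds. Condition (I3) holds because $F(x)-rH(z)\in\mathfrak I$.

For $P\in\mathfrak I$, the polynomial $P(p(x,a),rM(a),c(z))$ vanishes at each of these points for every $a\in A$. Since $K$ is infinite, all its coefficients with respect to $a$ lie in $\mathfrak I$. This is (I2).

The same argument, applied to the points $(q_w(y_0),M(w),z(|w|))$, gives $R$. ∎

**Corollary 2 (Synthesis).** *Let $K=\mathbb Q$.*

*(a) There is an algorithm that takes a polynomial left fold and a polynomial right fold. It returns a matrix contract if they agree, and an integer array on which they differ otherwise.*

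*(b) There is a procedure that takes only a polynomial left fold. It halts if and only if some polynomial right fold computes the same function, and in that case it returns a matrix form.*

*Proof.* A candidate contract, together with the cofactors for its ideal memberships, is a finite object. It can be checked by polynomial arithmetic. For (a), enumerate these objects and all integer arrays in parallel. By Theorem 2, one of the two searches succeeds.

For (b), enumerate the data for (I1)–(I3) only. They certify a matrix form. By the proof of Theorem 2, they exist whenever a matrix form does. Now apply Theorem 1. ∎

The search over ghost code thus has a complete template: a linear update and a recurrence without input. The ideals $I$ and $R$ may still be nonlinear, because the two programs may maintain their results in a nonlinear way.

## 6 Examples and Limitations

In this section $K=A=\mathbb Q$.

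**The clock is needed.** The function $w\mapsto|w|!$ is computed in both directions. With a constant $\tau$, its values on the words $0^n$ would be $\alpha M(0)^n\tau$. Such a sequence grows at most exponentially.

**One direction does not suffice.** The loop $x\leftarrow x^2+a$ has unbounded degree in the first letter, so Lemma 1 already excludes a right fold. Theorem 1 also applies where degrees give no information.

**Proposition 1.** *The function $f(a_1\cdots a_n)=\prod_{i=1}^n(a_i+i)$ is computed by a polynomial left fold, but by no polynomial right fold.*

*Proof.* The left fold keeps the index and the product. Suppose that $f$ had a matrix form with $C\times C$ matrices. For a symbolic word $w$ of length $k$, every polynomial $f(uw)$ would lie in the span of the $C^2$ entries of $M(w)$. However,

$$f(0^s\,w)=s!\prod_{i=1}^k(w_i+i+s).$$

As a polynomial in $s$, the product has $k+1$ coefficients. They have distinct degrees in $w$, so they are linearly independent. The values $s=0,\dots,k$ therefore span a space of dimension $k+1$. This is a contradiction for $k\ge C^2$. ∎

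**Branching.** The restriction to branch-free steps cannot be dropped.

**Proposition 2.** *If each fold may contain one conditional on the current letter, there is a function computed in both directions that has no matrix form. This holds even if $M$ and $\tau$ may be arbitrary functions.*

*Proof.* Let $f(w)=2^t$, where $t$ counts the pairs $i<j$ with $a_i=0$ and $a_j\ne0$. Both folds start from $x=s=1$ and return $x$. Their steps are:

```
left:   if (a == 0) s = 2*s; else x = x*s;
right:  if (a != 0) s = 2*s; else x = x*s;
```

For $0\le i,j\le k$, put $u_i=1^{k-i}0^i$ and $v_j=1^j0^{k-j}$. Then $f(u_iv_j)=2^{ij}$. These values form a Vandermonde matrix of rank $k+1$. A matrix form of dimension $C$ would factor it as

$$\big(\alpha M(u_i)\big)\big(M(v_j)\tau(2k)\big),$$

which has rank at most $C$. ∎

In particular, our results do not cover the phone number comparison of [6], which branches on its input.

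**Recognizing reversibility.** Corollary 2(b) gives only a semi-decision procedure. A decision procedure would also solve the Skolem problem, which asks whether a given linear recurrence sequence has a zero term [14].

**Proposition 3.** *The Skolem problem reduces to deciding whether a given polynomial left fold is equivalent to some polynomial right fold.*

*Proof.* For a linear recurrence sequence $(u_k)$, let $f(\varepsilon)=0$ and

$$f(a_1\cdots a_n)=u_1\cdots u_n\cdot a_1^{2^{n-1}}.$$

A left fold can maintain the recurrence and its running product. It obtains the power by $x\leftarrow x^2+ba$, where $x$ starts at $0$, and the flag $b$ starts at $1$ and is then set to $0$.

If no $u_k$ is zero, the degree in $a_1$ is unbounded, and there is no right fold by Lemma 1. If $u_k=0$, then $f$ vanishes on all words of length at least $k$. In that case a right fold can store $k$ letters in a shift register, count to $k$ with a unit vector, and output the appropriate polynomial. ∎

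## 7 Related Work

Loop contracts go back to Hehner [9] and Tuerk [17]. Our starting point is Ernst's completeness theorem and his discussion of left and right folds [6]. His theorem applies to all loops and allows arbitrary relations as summaries. Theorem 2 applies to a restricted class, for which it fixes the syntax of the proof and makes synthesis possible.

The third homomorphism theorem is presented by Gibbons [7]. It applies to arbitrary functions whose value is the whole state of both folds. Here the folds may hide different auxiliary variables. Morita et al. [12] turn the theorem into a parallelization method by computing right inverses. Sato and Iwasaki [15] extract matrices from loop bodies that are linear over a semiring. Theorem 1 shows that, for branch-free polynomial functions computed in both directions, matrices and a clock always suffice, however the loop body is written.

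The closest structural result that we know of is from control theory. Sontag [16] studies discrete-time systems that start in an equilibrium and whose response has bounded degree in each input. He shows that if such a response has a finite-dimensional polynomial realization, then it has a state-affine one, which is essentially a matrix form with a constant clock. We assume neither an equilibrium nor a degree bound, and we derive the latter from the second fold. Proposition 1 shows that without an equilibrium, bounded degree is not enough.

Two proof ideas are borrowed. Following the rank of the Jacobian as the number of inputs grows, as in Lemma 3, is familiar from accessibility in discrete-time control [11]. The counting argument in Lemma 4 is the standard way to bound the degree of an algebraic dependence (cf. Perron's theorem in [1]).

Polynomial invariants of programs that run in one direction are obtained from Hilbert's basis theorem by Müller-Olm and Seidl [13]. Benedikt et al. [2] decide equivalence of polynomial automata by such methods, and they allow branching on letters. The two ideals in Theorem 2 come from the same argument. What is new there is the existence of an intermediate function that can be compared with each fold in its own direction. Clemente [4] relates the two reading directions over finite alphabets: the series of polynomial automata are the reversals of the Hadamard-finite series. We do not know of an earlier classification of the functions that polynomial folds compute in both directions.

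Among verification methods, array folds logic [5] is a decidable logic of counting folds, and DueList [8] abstracts fold combinators inside an SMT solver. Ish-Shalom et al. [10] motivate induction on the array size by a program that sums an array in both directions. These methods handle conditionals, which ours does not. They do not provide a normal form or a completeness theorem for polynomial folds.

## 8 Conclusion and Outlook

A branch-free polynomial loop over a field of characteristic zero can agree with a polynomial right fold only if both compute a matrix product, read out by a clock (Theorem 1). This gives a complete template for loop contracts in this class (Theorem 2). The same matrices give a divide-and-conquer implementation, so a proof of correctness also yields a parallelization.

Our synthesis procedure is an enumeration, and useful bounds on the dimension of the matrices remain to be found. We also do not classify folds with division, or pairs of folds that are related by a polynomial postcondition other than equality. For branching programs, Proposition 2 shows that any classification needs further building blocks, such as the pairing $(2^i,2^j)\mapsto2^{ij}$.
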